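\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Beating $2^n$ for Max Hamming Distance\\ with a Faster Satisfiability Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Max Hamming Distance asks for two solutions of an instance with $n$ Boolean
variables that differ in as many variables as possible. The general bound for
it is $O^*(2^n)$. Consider any class of instances closed under fixing
variables, negating variables and conjunction. We show that if satisfiability
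for the class takes time $O^*(2^{(1-\varepsilon)n})$ for a constant
$\varepsilon>0$, then Max Hamming Distance takes time
$O^*(2^{(1-\varepsilon')n})$ and exponential space, where
$\varepsilon'=\Omega(\varepsilon^2/\log^2(2/\varepsilon))$. So either problem
beats the base $2$ exactly when the other does. The square cannot be avoided
by black-box reductions that use two copies of the instance per query: they
cannot achieve $\varepsilon'>6\varepsilon^2$. Although our algorithm only makes
decision queries, it counts the pairs of solutions at every distance unless
two solutions are almost complementary. Under a stronger counting assumption
this exception disappears. In particular, we count the pairs at every distance
exponentially faster than $2^n$ for maximum cuts and for polynomial equations
of fixed degree over $\mathbb F_2$.
\end{abstract}

\section{Introduction}

\noindent
An instance $\phi$ of a satisfiability problem with $n$ Boolean variables
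describes a set $S\subseteq\{0,1\}^n$ of solutions. Exhaustive search finds a
member of $S$ in time $O^*(2^n)$, where $O^*$ hides factors polynomial in the
length of $\phi$. For many kinds of instances one can do better, and an
algorithm with runtime $O^*(2^{(1-\varepsilon)n})$ is said to have
\emph{savings} $\varepsilon$. Constant savings are known for Max-Cut and Max
2-CSP \cite{Wil05}, for polynomial equations of fixed degree \cite{LPTWY17},
for 0--1 linear programs with linearly many constraints \cite{ILPS14} and,
since recently, for Max $k$-CSP with any fixed $k$ \cite{ALPPW26}.

Often one wants solutions that differ from each other. The basic form of this
request is Max Hamming Distance, studied by Crescenzi and Rossi \cite{CR02}:
find two members of $S$ at the largest possible Hamming distance. This distance
is the \emph{diameter} of $S$. Angelsmark and Thapper \cite{AT04} tried every
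set of differing variables, which turns an $O^*(c^n)$ satisfiability algorithm
into an $O^*((2c)^n)$ algorithm for the diameter. Austrin, Bercea, Goswami,
Limaye and Srinivasan \cite{ABGLS24} obtained $O^*(2^n)$ time and space by the
Fourier transform, whenever membership in $S$ can be tested in polynomial
time. Neither method gets below $2^n$, however fast the satisfiability
algorithm is.

Better bounds were found for exact satisfiability by special branching rules.
Dahll\"of \cite{Dah05} reached $O(1.8348^n)$ for XSAT. Hoi, Jain and Stephan
\cite{HJS19} reached $O(1.3298^n)$ for X3SAT. Their algorithm computes the
\emph{HD-polynomial}, whose coefficient of $u^k$ is the number of pairs of
solutions at distance $k$, and they asked whether every good algorithm
delivers these counts at no extra cost. For constraints of bounded width, the
refutation of the Exponential Time Hypothesis \cite{Ant26,Ope26,Gas26} has
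since given subexponential time; see Remark~\ref{rem:eth}. It does not give
such bounds for the dense problems listed above. For them, $O^*(2^n)$ is the
best general bound on the diameter that we know of.

The aim of this paper is to determine how much of the savings of a
satisfiability algorithm carries over to Max Hamming Distance. Take a class
closed under fixing variables, negating variables and conjunction. We show that
constant savings $\varepsilon$ for satisfiability give savings
$\Omega(\varepsilon^2/\log^2(2/\varepsilon))$ for the diameter
(Theorem~\ref{th:main}). The method applies to all the problems listed above.
Up to the logarithmic factor, the bound is optimal among black-box reductions
whose queries involve two copies of the instance (Theorem~\ref{th:lower}).

We also give two positive answers to the counting question in this general
setting. First, if the diameter is below $(1-\delta)n$, where
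$\delta=\Theta(\varepsilon/\log(2/\varepsilon))$, then the same algorithm
returns the entire HD-polynomial from decision queries alone. Second, if one
can quickly count the extensions of all partial assignments at once, then the
HD-polynomial can be computed without any condition on the diameter
(Theorem~\ref{th:count}). This gives constant savings for Max 2-CSP and for
equations of fixed degree over $\mathbb F_2$. It also gives savings
$\Omega(1/(\log n\log\log n)^2)$ for CNF formulas with polynomially many
clauses of any width (Corollary~\ref{co:count}). All our algorithms use
exponential space. Section~\ref{se:compare} relates them to earlier techniques.

\section{Basic Approach}

\noindent
Write $d(x,y)$ for the Hamming distance, $|x|$ for the number of ones in $x$
and $\oplus$ for addition modulo $2$. Logarithms have base $2$, and
$V(n,r)=\sum_{0\le i\le r}\binom ni$. The HD-polynomial of $S$ is
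\[
 p(u)=\sum_{x,y\in S}u^{d(x,y)}=\sum_{k=0}^n a_ku^k .
\]
Its degree is the diameter. The Fourier coefficients of $S$, and their sums of
squares on each level, are
\[
 \widehat S(w)=\sum_{x\in S}(-1)^{w\cdot x},\qquad
 b_j=\sum_{|w|=j}\widehat S(w)^2 .
\]
For bits $x_i,y_i$ we have
$2u^{x_i\oplus y_i}=(1+u)+(1-u)(-1)^{x_i+y_i}$. Multiplying over $i$ and
summing over $x,y\in S$ gives the MacWilliams identity \cite{MS77},
\begin{equation}\label{eq:mw}
 2^np(u)=\sum_{j=0}^n b_j(1-u)^j(1+u)^{n-j}.
\end{equation}
The fast Walsh--Hadamard transform computes all $2^n$ Fourier coefficients,
and hence $p$, in time $O^*(2^n)$. Nearly all of these coefficients lie on
levels close to $n/2$. One can omit those levels if one knows the top
coefficients of $p$.

\begin{proposition}\label{pr:inter}
Let $0\le h<n/2$ be an integer. Given the $a_k$ with $k\ge 2h+2$ and the $b_j$
with $j\le h$ or $j\ge n-h$, one can compute $p$ in time polynomial in $n$.
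\end{proposition}

\begin{proof}
For $h<j<n-h$, the $j$-th term of \eqref{eq:mw} is divisible by
$(1-u^2)^{h+1}$. Hence
\[
 \sum_{k\le 2h+1}a_ku^k\equiv
 2^{-n}\!\!\sum_{j\le h\text{ or }j\ge n-h}\!\! b_j(1-u)^j(1+u)^{n-j}
 -\sum_{k\ge 2h+2}a_ku^k \pmod{(1-u^2)^{h+1}} .
\]
The left side has smaller degree than the modulus, so it is the remainder of
the right side under polynomial division.
\end{proof}

\begin{example}
Require exactly one of five variables to be true. Then
$\widehat S(w)=5-2|w|$, so $b_0=b_5=25$ and $b_1=b_4=45$. Suppose we have found
that no two solutions are at distance $4$ or $5$. With $h=1$, the right side
above is $(140+680u^2-20u^4)/32$. Its remainder modulo $(1-u^2)^2$ is
$5+20u^2$, which is the HD-polynomial. Only $12$ of the $32$ Fourier
coefficients were used.
\end{example}

\noindent
The algorithm first looks for two almost complementary solutions. There are
few candidates for their difference, and each is checked by one satisfiability
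test. If none succeeds, we learn two things. The top coefficients of $p$ are
zero, so Proposition~\ref{pr:inter} applies. Moreover, $S$ occupies an
exponentially small part of the cube, and this stays true after deleting any
small linear number of coordinates. We use this stability twice: to list $S$
with satisfiability tests on large subcubes, and to keep the intermediate
tables small while computing the required Fourier coefficients.

\section{Algorithm for Max Hamming Distance}

\noindent
We begin with the operations that the algorithm uses. Throughout, the length
of an instance is at least $n$.

\begin{definition}\label{de:main}
Let $\phi$ have solution set $S\subseteq\{0,1\}^n$ and let
$I\subseteq[n]=\{1,\ldots,n\}$. We write an assignment as $(y,z)$, with $y$ on
$I$ and $z$ on $[n]\setminus I$.
\begin{enumerate}[(a)]
\item A \emph{pair test} takes a vector $v\in\{0,1\}^n$ and a partial
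assignment. It decides whether some extension $x$ of the partial assignment
has both $x\in S$ and $x\oplus v\in S$.
\item A class of instances \emph{has pair tests with savings $\varepsilon$} if
a pair test with $t$ unassigned variables takes time
$O^*(2^{(1-\varepsilon)t})$.
\item The \emph{projection} $P_I$ is the set of all $z$ such that $(y,z)\in S$
for some $y$.
\item The two \emph{marginals} of $S$ over $I$ are the tables
$g^{\pm}_I(z)=\sum_{y:\,(y,z)\in S}(\pm1)^{|y|}$.
\end{enumerate}
\end{definition}

\noindent
A pair test with $v=0$ and $t=0$ is a membership test. Call a class
\emph{closed} if fixing variables, negating variables and forming the
conjunction of two instances can be done within the class in polynomial time.
In a closed class, a pair test is a satisfiability instance with $t$
variables.

The Walsh--Hadamard transform of $g_I^+$ takes time $O^*(2^{n-|I|})$ and gives
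$\widehat S(w)$ for all $w$ that are $0$ on $I$. That of $g_I^-$ gives
$\widehat S(w)$ for all $w$ that are $1$ on $I$. The following greedy covering
provides few sets $I$ that serve all the $w$ we need.

\begin{proposition}\label{pr:cover}
Let $0<\eta\le1/2$ and let $N,s$ be integers with $1\le s\le\eta N/16$. In time
$2^{3N/8}N^{O(1)}$ one can construct at most $N^22^{s-\eta s/2}$ subsets of
$[N]$ of size $s$ such that every $W\subseteq[N]$ with $|W|\le(1-\eta)N/2$ is
disjoint from one of them.
\end{proposition}

\begin{proof}
Put $b=\lceil N/8\rceil$, so that $s\le\eta b/2$. Let $W\subseteq[b]$ have size
at most $(1-\eta)b/2$. Since $1-\eta\le(1-\eta/2)^2$, we have
$|W|/(b-s)\le(1-\eta/2)/2$. A random $s$-subset of $[b]$ therefore misses $W$
with probability at least
\[
 \Bigl(1-\frac{|W|}{b-s}\Bigr)^s\ge\Bigl(\frac{1+\eta/2}{2}\Bigr)^s
 \ge 2^{-s+\eta s/2}=:\pi .
\]
Repeatedly choose an $s$-subset that misses at least a fraction $\pi$ of the
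sets $W$ not yet served. After $\lceil b/\pi\rceil$ rounds at most
$2^be^{-b}<1$ sets remain. Each round takes time $4^bN^{O(1)}$, and
$1/\pi\le2^b$.

Now take all $N$ cyclic shifts of the chosen subsets within $[N]$. This
suffices because, by averaging, every $W\subseteq[N]$ of size at most
$(1-\eta)N/2$ has at most $(1-\eta)b/2$ elements in some cyclic interval of
length $b$.
\end{proof}

\noindent
For rational $0<\varepsilon\le1$ define
\[
 \delta=\delta(\varepsilon)=\frac{\varepsilon}{16\lambda},\quad
 \text{where }\lambda=\lceil\log(2/\varepsilon)\rceil,\qquad
 h=\Bigl\lfloor\frac{(1-\delta)n}{2}\Bigr\rfloor .
\]
Then $\delta\le1/16$ and
$\log(e/\delta)\le\log(8e)+\log\lambda+\lambda\le8\lambda$. Consequently
\begin{equation}\label{eq:ball}
 V(n,\delta n)\le(e/\delta)^{\delta n}\le2^{\varepsilon n/2}.
\end{equation}
We assume $\delta^2n\ge16$. Otherwise the $O^*(2^n)$ algorithm already meets
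all bounds stated in terms of $\delta$ below.

\medskip
\noindent
\textbf{Algorithm Diameter}$(\phi)$
\begin{algorithmic}
\FOR{$k=n,n-1,\ldots,\lceil(1-\delta)n\rceil$ and every $v$ with $|v|=k$}
  \IF{the pair test for $v$ with no assigned variables succeeds}
    \STATE return $k$ and a pair at distance $k$ (Case 1).
  \ENDIF
\ENDFOR
\STATE List $S$ and compute the $b_j$ with $j\le h$ or $j\ge n-h$.
\STATE Return $p$ and, if $S\ne\emptyset$, a pair at distance $\deg p$ (Case 2).
\end{algorithmic}

\subsection{Case 1}

\noindent
Here two solutions are at distance at least $(1-\delta)n$. The distances are
tried in decreasing order, so the first success gives the diameter. By
\eqref{eq:ball}, the loop takes time $O^*(2^{n-\varepsilon n/2})$, whether or
not it succeeds. After a success for $v$, we assign the variables one at a
time with $n$ further pair tests. This finds an $x$ with $x,x\oplus v\in S$.

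\subsection{Case 2}

\noindent
Here all distances in $S$ are less than $(1-\delta)n$. We use Kleitman's
theorem \cite{Kle66}: if $r$ is an integer with $0\le 2r<N$, then a subset of
$\{0,1\}^N$ of diameter at most $2r$ has at most $V(N,r)$ elements.

\begin{proposition}\label{pr:sparse}
In Case 2, every $I$ with $|I|\le\delta n/2$ satisfies
$|P_I|\le2\cdot2^{n-|I|-\delta^2n/8}$.
\end{proposition}

\begin{proof}
Assume $S\neq\emptyset$ and put $N=n-|I|$. Projection does not increase
distances, so the diameter $D$ of $P_I$ satisfies
$D<n-\delta n\le N-\delta n/2$. For $r=\lceil D/2\rceil$ this gives
$N-2r>\delta n/2-1\ge0$. By Kleitman's theorem and Hoeffding's inequality,
\[
 |P_I|\le V(N,r)\le2^N\exp\Bigl(-\frac{(N-2r)^2}{2N}\Bigr)
 \le2^N\exp\Bigl(\frac\delta2-\frac{\delta^2n}{8}\Bigr).\qedhere
\]
\end{proof}

\noindent
To list $S$, fix any set $I$ of $t=\lfloor\delta n/2\rfloor$ variables. For
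each assignment $z$ to the other variables, one pair test with $v=0$ decides
whether $z\in P_I$. For each $z\in P_I$, check all $2^t$ extensions for
membership. Since $\varepsilon\ge\delta$, the total time is
\begin{equation}\label{eq:list}
 O^*\bigl(2^{n-\varepsilon t}+|P_I|\,2^t\bigr)
 =O^*\bigl(2^{n-\delta^2n/8}\bigr).
\end{equation}

We next need marginals over many sets of size $\Theta(\delta n)$. Reading the
list once for each set would take too long. We therefore sum out the variables
in small blocks and share the intermediate tables.

\begin{proposition}\label{pr:tree}
Given a list of a set $S\subseteq\{0,1\}^n$ in which all distances are less
than $(1-\delta)n$, one can compute its HD-polynomial in time
$n^{16/\delta+O(1)}\,2^{n-\delta^2n/16}$. If $S\neq\emptyset$, one can find a
farthest pair within the same bound.
\end{proposition}

\begin{proof}
Put $s=\lfloor\delta^2n/16\rfloor$, $J=\lfloor8/\delta\rfloor$ and
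$\eta=\delta/2$. Then $s\ge1$ and
\begin{equation}\label{eq:Js}
 \delta n/4-8/\delta\le Js\le\delta n/2 .
\end{equation}
Build a tree of depth $J$ whose nodes are labelled by subsets of $[n]$. The
root has label $\emptyset$. At a node of depth less than $J$ with label $I$,
apply Proposition~\ref{pr:cover} to the $N=n-|I|$ coordinates outside $I$. This
is allowed because $N\ge(1-\delta/2)n$ and $s\le\delta n/256\le\eta N/16$. Give
the node a child labelled $I\cup I'$ for every set $I'$ in the resulting
family. Up to renaming coordinates, the family depends only on the depth, so
it is constructed once per depth. Labels at depth $j$ have size $js$, and the
number of nodes at depth $j$ is at most
\begin{equation}\label{eq:nodes}
 n^{2j}\,2^{js-\delta js/4}.
\end{equation}

Every $W\subseteq[n]$ with $|W|\le h$ is disjoint from the label of some leaf.
Indeed, suppose $W$ is disjoint from the label $I$ of an internal node. Then
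$|W|\le(1-\delta)n/2\le(1-\eta)(n-|I|)/2$, so $W$ is also disjoint from the
label of one of its children.

At each node, store the nonzero entries of $g_I^+$ and $g_I^-$. At the root
these come from the list of $S$. The tables of a child are obtained from those
of its parent by sorting and adding, using
\[
 g^\pm_{I\cup I'}(z)=\sum_{y\in\{0,1\}^{I'}}(\pm1)^{|y|}g^\pm_I(y,z).
\]
Both marginals vanish outside $P_I$. So, by Proposition~\ref{pr:sparse} and
\eqref{eq:Js}, a table at depth $j$ has at most $2\cdot2^{n-js-\delta^2n/8}$
stored entries. By \eqref{eq:nodes}, and up to a polynomial factor, all tables
at depth $j+1$ are computed in time
\[
 n^{2J}\,2^{(j+1)s}\cdot2^{n-js-\delta^2n/8}\le n^{2J}\,2^{n-\delta^2n/16}.
\]

At each leaf, write out the two tables in full and apply the Walsh--Hadamard
transform. By \eqref{eq:nodes} and \eqref{eq:Js}, and again up to a polynomial
factor, this takes total time
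\[
 n^{2J}\,2^{Js-\delta Js/4}\cdot2^{n-Js}\le4\,n^{2J}\,2^{n-\delta^2n/16}.
\]
If $|w|\le h$, then $w$ is $0$ on some leaf label. If $|w|\ge n-h$, then $w$ is
$1$ on some leaf label. Thus all these $\widehat S(w)$ have been computed.
Remove duplicates by sorting, and add the squares to obtain the $b_j$ with
$j\le h$ or $j\ge n-h$. Since $2h+2>(1-\delta)n$, we have $a_k=0$ for
$k\ge2h+2$. Proposition~\ref{pr:inter} now gives $p$.

To find a farthest pair, split the list into four parts of almost equal size.
One of the six unions of two parts has the same diameter as $S$. Every subset
of $S$ satisfies the hypothesis of the proposition, so we can identify such a
union and continue with it. After $O(n)$ rounds at most eight points remain.
\end{proof}

\subsection{Overall Complexity}

\noindent
The costs are those of the loop, of the listing \eqref{eq:list} and of
Proposition~\ref{pr:tree}. The last bound dominates the other two. If the pair
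tests are randomised with bounded error, repeat each $O(n)$ times and take the
majority; with high probability all answers are then correct. This proves the
main result.

\begin{theorem}\label{th:main}
Suppose a class of instances has pair tests with savings $\varepsilon$, and let
$\delta=\delta(\varepsilon)$. Then one can find two solutions at maximum
Hamming distance, or report that there is no solution, in time and space
\[
 O^*\bigl(n^{16/\delta}\,2^{(1-\delta^2/16)n}\bigr).
\]
If the diameter is less than $(1-\delta)n$, the algorithm also computes the
HD-polynomial. It is deterministic if the pair tests are. For constant
$\varepsilon$, its savings are $\Omega(\varepsilon^2/\log^2(2/\varepsilon))$.
\end{theorem}

\noindent
Conversely, an algorithm for Max Hamming Distance decides satisfiability. This
gives the following equivalence, which applies for example to CNF formulas,
Boolean formulas, branching programs and circuits.

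\begin{corollary}\label{co:equiv}
For a closed class, Max Hamming Distance can be solved in time $O^*(c^n)$ for
some $c<2$ if and only if satisfiability can be solved in time $O^*(c'^n)$ for
some $c'<2$.
\end{corollary}

\begin{corollary}\label{co:decision}
For fixed $k$ and $C$, a farthest pair can be found in time $O^*(c^n)$ for some
$c<2$, with bounded error, among
\begin{enumerate}[\rm(a)]
\item the optimal assignments of a Boolean Max $k$-CSP instance with any number
of constraints;
\item the 0--1 solutions of a system of at most $Cn$ integer linear
inequalities.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Max $k$-CSP has an algorithm with positive savings depending only on $k$
\cite[Theorem~4]{ALPPW26}. Use it to compute the optimum $M$. For a pair test,
put the constraints for $x$ and for $x\oplus v$ into one instance and
substitute the partial assignment. The test succeeds exactly when the optimum
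of this instance is $2M$. Apply Theorem~\ref{th:main}.

(b) For every $C'$, feasibility of $C't$ inequalities in $t$ Boolean variables
can be decided with positive savings depending only on $C'$ \cite{ILPS14}. Let
$\varepsilon$ be the savings for $C'=2C$, and put $\delta=\delta(\varepsilon)$.
These savings apply to all tests of Case~1 if assigned variables are kept as
dummies. The listing in Case~2 uses tests with $t=\lfloor\delta n/2\rfloor$
variables and at most $(4C/\delta)t$ inequalities. They have some constant
savings $\varepsilon_1>0$, so the term $2^{n-\varepsilon t}$ in \eqref{eq:list}
becomes $2^{n-\varepsilon_1t}$. The rest of the analysis is unchanged.
\end{proof}

\section{Lower Bound for Black-Box Reductions}

\noindent
Theorem~\ref{th:main} roughly squares the savings. We now show that this is
necessary when the solution set is accessible only through tests on two copies
of the instance.

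\begin{definition}
A \emph{query} is a nonempty set $E$ of unordered pairs $\{x,y\}$ of points of
$\{0,1\}^n$, where $x=y$ is allowed. Its answer on $S$ is yes if some pair of
$E$ is contained in $S$. Its cost is $|E|^{1-\varepsilon}$. A \emph{black-box
reduction} adaptively chooses queries from a family of size $2^{n^{O(1)}}$ that
does not depend on $S$. It may use randomness, and all its other computation
is free.
\end{definition}

\noindent
This model contains our algorithm, since a pair test with $t$ unassigned
variables is a query with at most $2^t$ pairs. It also contains all tests for
the satisfiability of $\phi(\alpha(z))\wedge\phi(\beta(z))$, where $\alpha$ and
$\beta$ are computed by circuits of a fixed polynomial size.

\begin{theorem}\label{th:lower}
Fix $0<\varepsilon<1/2$. A black-box reduction that computes the diameter of
every nonempty $S\subseteq\{0,1\}^n$ with probability at least $2/3$ has
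worst-case cost at least $2^{(1-6\varepsilon^2)n}/n^{O(1)}$.
\end{theorem}

\begin{proof}
We construct a set $S$ whose diameter increases when any one of many points is
added, while each query notices only few of these points.

Let $g$ be the largest integer with $V(n,g)\le4^{\varepsilon n}$, and put
$A=V(n,g)$. Then $0\le g<n$. Since $V(n,g+1)\le(n+1)V(n,g)$, we have
\[
 4^{\varepsilon n}/(n+1)<A\le4^{\varepsilon n}.
\]
Let $F(x)=\{y:d(x,y)\ge n-g\}$. This set has $A$ elements and does not contain
$x$. Form $R$ by including each point of the cube independently with
probability $\rho=1/(2A)$, and put
\[
 S=\{x\in R:F(x)\cap R=\emptyset\},\qquad
 Y=\{y:F(y)\cap S\ne\emptyset\}.
\]
All distances in $S$ are less than $n-g$. For $y\in Y$, the diameter of
$S\cup\{y\}$ is at least $n-g$.

Fix $y$. For $x\in F(y)$, the events $R\cap(F(y)\cup F(x))=\{x\}$ are disjoint,
and each implies $y\in Y$. Thus $\Pr[y\in Y]\ge A\rho(1-\rho)^{2A}\ge1/8$. It
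follows that $|Y|\ge2^n/16$ with probability at least $1/15$.

Let the family contain at most $2^q$ queries, where $q=n^{O(1)}$. Put $K=q+n+5$
and $\Delta=2K(A+1)^2/\rho$. For a query $E$, let $L_E=\{x:\{x,x\}\in E\}$ and
$N_E(x)=\{y\ne x:\{x,y\}\in E\}$. We want two properties to hold for every $E$
in the family:
\begin{enumerate}[(i)]
\item Each of the sets $L_E$ and $N_E(x)$ that has at least $\Delta$ elements
meets $S$.
\item The sum $X_E$ of $|N_E(x)|$ over all $x\in R$ with $|N_E(x)|<\Delta$ is at
most $4\rho|E|+K\Delta$.
\end{enumerate}

For (i), the event $x\in S$ depends only on the points of $\{x\}\cup F(x)$, and
has probability $\rho(1-\rho)^A\ge\rho/2$. Each such set meets at most
$(A+1)^2$ sets of the same form, itself included. Among any $\Delta$ points we
can therefore greedily select at least $\Delta/(A+1)^2$ whose membership in $S$
is independent. The probability that none of them lies in $S$ is at most
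$e^{-K}$.

For (ii), use $e^\xi-1\le2\xi$ on $[0,1]$ and $\sum_x|N_E(x)|\le2|E|$ to get
$\mathbb E\,e^{X_E/\Delta}\le e^{4\rho|E|/\Delta}$. By Markov's inequality,
(ii) fails for $E$ with probability at most $e^{-K}$.

The total failure probability is at most $2^q(2^n+2)e^{-K}<1/15$. So we can fix
$R$ such that $|Y|\ge2^n/16$ and (i) and (ii) hold for all queries. In
particular, $S$ is nonempty.

Say that $E$ \emph{detects} $y$ if its answers on $S$ and $S\cup\{y\}$ differ.
A query with answer yes on $S$ detects nothing. Suppose its answer is no. Then
$L_E$ and all $N_E(x)$ with $x\in S$ miss $S$, so by (i) each has fewer than
$\Delta$ elements. Every detected point lies in one of these sets. By (ii), at
most $4\rho|E|+(K+1)\Delta$ points are detected. Also, at most $2|E|$ points are
detected. As $|E|\le4^n$, the number of detected points is at most
\[
 4\rho|E|+2\min\{|E|,(K+1)\Delta\}\le\kappa\,|E|^{1-\varepsilon},
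 \quad\text{where }
 \kappa=4\rho\,4^{\varepsilon n}+2\bigl((K+1)\Delta\bigr)^{\varepsilon}.
\]
We have $4\rho\,4^{\varepsilon n}\le2(n+1)$ and
$\Delta\le16KA^3\le16K\,2^{6\varepsilon n}$. Hence
$\kappa\le n^{O(1)}2^{6\varepsilon^2n}$.

Let the reduction have cost at most $T$. For any fixed random choices, its run
on $S$ detects at most $\kappa T$ points. For an undetected $y$, its run on
$S\cup\{y\}$ is the same as on $S$. For $y\in Y$ the two correct outputs
differ, so $y$ must be detected with probability at least $1/3$. Taking
expectations gives $\kappa T\ge|Y|/3\ge2^n/48$.
\end{proof}

\section{Algorithm for the Full HD-polynomial}

\noindent
In Case~1 the algorithm does not compute $p$. Since $p(1)=|S|^2$, doing so would
include counting the solutions of an arbitrary instance. Several known counting
algorithms work by tabulating a marginal and adding up its entries. The next
theorem shows that this ability suffices for every diameter.

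\begin{theorem}\label{th:count}
Let $0<\sigma\le1$ be rational, possibly depending on $n$, and put
$\delta=\delta(\sigma)$. Suppose that, for every $v$ and every $I$ with
$|I|\le\sigma n$, both marginals of $S\cap(S\oplus v)$ over $I$ can be computed
in time $O^*(2^{n-|I|})$. Then the HD-polynomial of $S$ can be computed in time
$O^*(2^{(1-\delta^2/32)n})$.
\end{theorem}

\begin{proof}
Put $h=\lfloor(1-\delta)n/2\rfloor$. We have
$a_k=\sum_{|v|=k}|S\cap(S\oplus v)|$. Each summand is the sum of the entries of
an unsigned marginal over $\lfloor\sigma n\rfloor$ variables, so it takes time
$O^*(2^{(1-\sigma)n})$. As $2h+2>(1-\delta)n$, inequality \eqref{eq:ball} shows
that all $a_k$ with $k\ge2h+2$ are found in time $O^*(2^{n-\sigma n/2})$.

Apply Proposition~\ref{pr:cover} with $N=n$, $\eta=\delta$ and
$s=\lfloor\delta n/16\rfloor$. For each set in the family, compute both
marginals of $S$, which is the case $v=0$, and transform them. This takes total
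time $O^*(2^{s-\delta s/2}\,2^{n-s})=O^*(2^{n-\delta^2n/32})$. It gives every
$\widehat S(w)$ with $|w|\le h$ or $|w|\ge n-h$. Remove duplicates and apply
Proposition~\ref{pr:inter}.
\end{proof}

\noindent
The applications need two known tools.
\begin{itemize}
\item An $N\times N^{0.17}$ and an $N^{0.17}\times N$ integer matrix, with
entries of $(\log N)^{O(1)}$ bits, can be multiplied in time
$N^2(\log N)^{O(1)}$ \cite{Cop82,Wil14}.
\item Given $m$ and $\theta>0$, one can construct in time polynomial in
$m/\theta$ a multiset $R\subseteq\mathbb F_2^m$ of size $O(m^2/\theta^2)$ such
that $|\sum_{r\in R}(-1)^{r\cdot f}|\le\theta|R|$ for every nonzero
$f\in\mathbb F_2^m$ \cite{AGHP92}.
\end{itemize}
The marginal computations in (b), (c) and (d) below adapt the counting methods
of \cite{Wil05}, \cite{LPTWY17} and \cite{CW16}, respectively.

\begin{corollary}\label{co:count}
The HD-polynomial of $S$ can be computed deterministically in time
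$O^*(2^{(1-\gamma)n})$ in each of the following cases.
\begin{enumerate}[\rm(a)]
\item $S$ is given as a list of at most $2^{(1-\sigma)n}$ points, and
$\gamma=\Omega(\sigma^2/\log^2(2/\sigma))$. Here $O^*$ hides only a polynomial
in $n$.
\item $S$ is the set of optimal assignments of a Boolean Max 2-CSP instance,
for example Max-Cut, with integer weights in unary, and $\gamma>0$ is an
absolute constant.
\item $S$ is the solution set of polynomial equations over $\mathbb F_2$ of
degree at most a fixed $d$, and $\gamma=\Omega(1/(d\log(2d))^2)$.
\item $S$ is the solution set of a CNF formula with at most $n^c$ clauses of
any width, for fixed $c$, and $\gamma=\Omega_c(1/(\log n\log\log n)^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We verify the hypothesis of Theorem~\ref{th:count} for large $n$. Write
$t=|I|$. Where needed, split $z$ into halves $z_1,z_2$. For $t\le n/20$, a
matrix product with outer indices $z_1,z_2$ and inner dimension at most
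$2^{n/20}$ takes time $O^*(2^{n-t})$ by the first tool.

(a) Sort the list. Binary search then lists $S\cap(S\oplus v)$, and one pass
over this list fills the marginal tables.

(b) Consider more generally the Boolean zeros of a quadratic integer polynomial
$Q$ with coefficients in unary. If the integer $B$ exceeds the sum of the
absolute values of its coefficients, then $S\cap(S\oplus v)$ is the zero set of
$Q(x)+B\,Q(x\oplus v)$. So it suffices to compute marginals for one such $Q$.
Take $\sigma=1/20$ and write
\[
 Q=Q_1(y,z_1)+Q_2(y,z_2)+Q_3(z_1,z_2).
\]
For each of the polynomially many pairs $(i,j)$ of values of $Q_1$ and $Q_2$,
multiply the matrix $(\pm1)^{|y|}[Q_1(y,z_1)=i]$ by the matrix
$[Q_2(y,z_2)=j]$, with inner index $y$. Add the entry at $(z_1,z_2)$ to the
marginal if $i+j+Q_3(z_1,z_2)=0$. For Max 2-CSP, let $Q$ be the objective minus
its optimum. The optimum is found by counting, in the same way, the assignments
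of each possible value.

For (c) and (d), the set $S\cap(S\oplus v)$ is described by an instance of the
same kind with twice as many constraints. Write this set as
$\{x:f_1(x)=\cdots=f_m(x)=0\}$ with $f_i(x)\in\mathbb F_2$. In (c), the $f_i$
are the polynomials; we keep only linearly independent ones, so
$m\le(n+1)^d$. In (d), $f_i$ indicates that clause $i$ is violated, and
$m\le2n^c$. Take $R$ from the second tool with $\theta=2^{-t-2}$, and put
\[
 G^\pm(z)=\sum_{y}(\pm1)^{|y|}\sum_{r\in R}(-1)^{\sum_i r_if_i(y,z)}.
\]
The inner sum is $|R|$ for a solution and has absolute value at most
$\theta|R|$ otherwise. Thus $G^\pm(z)/|R|$ is within $1/4$ of the marginal,
which is recovered by rounding. Since $|G^\pm(z)|\le2^t|R|$, it suffices to
compute $G^\pm$ modulo $2^\ell$, where
\[
 \ell=t+\lceil\log|R|\rceil+2\le3t+O(\log n).
\]

(c) Take $\sigma=1/(100d)$. For fixed $y$ and $r$, we have
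$(-1)^{\sum_ir_if_i(y,z)}=\prod_\mu(1-2\mu(z))$, where $\mu$ ranges over the
monomials of $\sum_ir_if_i(y,z)$. Modulo $2^\ell$, every partial product is a
multilinear polynomial of degree less than $d\ell\le n/25$. It has at most
$V(n,n/25)\le2^{n/4}$ monomials. Multiply the factors one at a time and add over
the $O^*(8^t)$ pairs $(y,r)$. This gives the coefficients of $G^\pm$ modulo
$2^\ell$ in time $O^*(2^{0.28n})$. Yates's algorithm then evaluates this
multilinear polynomial at all $z$ in time $O^*(2^{n-t})$.

(d) Take $\sigma=1/(100\lceil\log(2n^c+1)\rceil)$. Write
$f_i(y,z)=f_{i,0}(y)f_{i,1}(z_1)f_{i,2}(z_2)$, where each factor indicates that
all literals of clause $i$ in that block are false. Expanding
$\prod_i(1-2r_if_i)$ gives
\[
 G^\pm(z)\equiv\sum_{U\subseteq[m],\,|U|<\ell}c_U^\pm
 \prod_{i\in U}f_{i,1}(z_1)\prod_{i\in U}f_{i,2}(z_2)\pmod{2^\ell},
\]
where $c_U^\pm=(-2)^{|U|}\sum_{y,r}(\pm1)^{|y|}\prod_{i\in U}r_if_{i,0}(y)$.
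There are at most $(m+1)^\ell\le2^{0.03n+O(\log^2n)}\le2^{n/20}$ sets $U$, and
each coefficient takes time $O^*(8^t)$. The table of $G^\pm$ is then one matrix
product with inner index $U$.
\end{proof}

\noindent
Part (a) extends the reach of decision queries to further distances.

\begin{corollary}\label{co:even}
If a class has pair tests with constant savings $\varepsilon>0$, then for some
$c<2$ one can determine in time $O^*(c^n)$ the minimum distance between distinct
solutions and the set of all even distances between solutions.
\end{corollary}

\begin{proof}
Put $\delta=\delta(\varepsilon)$ and let $n$ be large. By a theorem of Frankl
and R\"odl \cite{FR87}, there is a $\gamma>0$ such that every subset of
$\{0,1\}^n$ with more than $2^{(1-\gamma)n}$ points contains a pair at each even
distance strictly between $\delta n/2$ and $(1-\delta/2)n$.

Run the pair tests for all $v$ with $|v|\le\delta n$ or $|v|\ge(1-\delta)n$.
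Then compute $P_I$ for one set $I$ of size $\lfloor\gamma n/2\rfloor$, in time
$O^*(2^{n-\varepsilon\gamma n/2})$. If $|P_I|>2^{(1-\gamma)n}$, all untested even
distances occur. In that case the minimum distance is at most $\delta n$, so it
has been found. Otherwise, list $S$ in time $O^*(2^{(1-\gamma/2)n})$ and apply
Corollary~\ref{co:count}(a).
\end{proof}

\section{Comparing with Known Methods}\label{se:compare}

\begin{remark}\label{rem:eth}
One can treat a pair of solutions as one solution of an instance with $2n$
variables. Even if the distance condition costs nothing, savings $\varepsilon$
then give time $O^*(2^{2(1-\varepsilon)n})$. This beats $2^n$ only for
$\varepsilon>1/2$, whereas Theorem~\ref{th:main} works for every constant
$\varepsilon>0$.

Doubling is the better method when the underlying algorithm is subexponential.
Gaspers \cite{Gas26}, building on \cite{Ant26,Ope26}, computes the partition
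function of $O(n)$ ring-valued constraints of bounded width with
$2^{O(n/\sqrt{\log n})}$ operations. An X3SAT instance is a system of linear
equations, so at most $n+1$ of its clauses need to be kept. Take two copies and
give weight $u$ to each variable on which they differ. This yields the
HD-polynomial of \cite{HJS19} in time $2^{O(n/\sqrt{\log n})}$. We do not
improve that bound.
\end{remark}

\begin{remark}
Case~1 is the method of Angelsmark and Thapper \cite{AT04}, restricted to almost
complementary pairs. The use of the Fourier transform for the diameter is from
Austrin et al.\ \cite{ABGLS24}. Recovering a distance distribution from some of
its coefficients and some dual coefficients is classical in coding theory
\cite{MS77}. Huang, Klurman and Pohoata \cite{HKP18} use a related Fourier
argument to prove Kleitman's theorem. The step that gives the nearly optimal
savings here is to apply that theorem to all projections along at most
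$\delta n/2$ coordinates, both in the listing and in
Proposition~\ref{pr:tree}.
\end{remark}

\begin{remark}
In matrix terms, Proposition~\ref{pr:inter} writes $(u^{d(x,y)})_{x,y}$ as a
sparse matrix plus a matrix of low rank. This is the non-rigidity phenomenon
that Alman and Williams \cite{AW17} found for the Hadamard matrix. Related
decompositions have been applied to sparse inputs by Nederlof \cite{Ned20} and
in recent work on text-to-pattern distances \cite{TP26}.
Corollary~\ref{co:count}(a) is close in spirit to those works. In our other
upper bounds the solution set is implicit and may be dense, so it cannot be
written down in the available time.
\end{remark}

\section{Conclusion and Future Work}

\noindent
For closed classes, a farthest pair of solutions can be found exponentially
faster than $2^n$ exactly when one solution can. For black-box reductions with
two copies per query, savings $\varepsilon$ become savings between
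$\Omega(\varepsilon^2/\log^2(2/\varepsilon))$ and $6\varepsilon^2$. It remains
open whether the logarithmic factor can be removed. The lower bound also leaves
room for better algorithms that use the structure of a particular class.

The counts at all distances come with the maximum when the diameter is below
$(1-\delta)n$, and for every diameter when marginals can be computed quickly.
We do not know whether an arbitrary algorithm that counts solutions with
constant savings suffices for the full HD-polynomial. Finally, the algorithm of
\cite{HJS19} needs only polynomial space, and it would be interesting to know
whether Corollary~\ref{co:equiv} holds under that restriction.

\end{document}
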